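\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\why}[1]{\tag*{\small(#1)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Consistency for Non-Local Gradient Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of M\"uller's consistency theorem for quadratic
models that are fitted to non-local gradients. The proof consists of one normal
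equation and one pointwise inequality. It establishes the theorem in full and
yields an explicit, sharp threshold for the sampling scale. The same argument
bounds the Hessian error of every optimal model, also for finitely many samples.
The two other theorems of M\"uller's paper receive short proofs as well, the
residual bound in a stronger form.
\end{abstract}

\section{Introduction}
This work simplifies the analysis of a principle that M\"uller \cite{mueller}
proposed for minimizing a differentiable function $f:\R^n\to\R$ with many local
minima. Gradients of $f$ are sampled at a scale $\sigma>0$ around the current
iterate, a quadratic is fitted to them by least squares, and the fit supplies a
search direction. Translate the iterate to the origin. For a sampling
distribution $\PP$ on $\R^n$ and its dilation
$\PP_\sigma:=\PP(\sigma^{-1}\cdot)$, the fit minimizes
\[
  E_\sigma(q)
  :=\int_{\R^n}\norm{\nabla q(x)-\nabla f(x)}^2\,\PP_\sigma(\dd x)
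  =\int_{\R^n}\norm{\nabla q(\sigma z)-\nabla f(\sigma z)}^2\,\PP(\dd z)
\]
over all quadratics $q$, i.e., real polynomials of degree at most two.

The main theoretical result of \cite{mueller}, on which its conclusions about
the principle rest, is the consistency theorem \cite[Theorem~2.2]{mueller}. It
concerns $f=r+g$ with $r$ quadratic and $\nabla g$ bounded. If the Hessian of a
quadratic $q^*$ differs from that of $r$ in a way that $\PP$ detects, then $q^*$
is not an optimal fit at any sufficiently large scale. The original proof
compares two objective values. It bounds $E_\sigma(r)$ from above, bounds
$E_\sigma(q^*)$ from below by a chain of ten equalities and inequalities, and
lets $\sigma\to\infty$.

The proof given here estimates neither value and takes no limit. It uses only
that an optimal fit cannot be improved by rescaling its own Hessian error. This
is a single scalar equation, with one side proportional to $\sigma$ and the
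other side bounded.

\medskip
\noindent\textbf{Related Work.}
The closest work is \cite{mueller}, which contains the only earlier proof of the
consistency theorem known to the author. The three theorems reproved below, and
the notation $Lx+w$ for the gradient of $q^*-r$, come from there. The tools are
classical. Normal equations go back to Legendre and Gauss, and testing an
optimality condition against the error is familiar from Galerkin methods
\cite{cea}. What is contributed here is their use for this theorem, with a test
direction that makes all further estimates unnecessary.

Least-squares fitting of a symmetric matrix is the symmetric Procrustes problem
\cite{higham}. Regression of gradients as a Hessian estimator is studied in
\cite{duda}, and the Lyapunov equation caused by the symmetry constraint also
appears in \cite[Section~3.2]{ferrandi} and \cite{przybysz}. Error bounds for
Hessians interpolated from inexact gradients, which are similar in spirit to
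Corollary~\ref{cor:rate}, are reviewed in \cite[Section~5.2.5]{berahas}.

\medskip
\noindent\textbf{Outline.}
The theorems of Section~\ref{sec:analysis} are numbered as in \cite{mueller}.
Their proofs are independent of each other and use no result of that paper.
Theorem~\ref{thm:nsc} characterizes the fit for a finite sample.
\emph{Theorem~\ref{thm:con} is the consistency theorem, and its proof is the
main contribution.} Corollary~\ref{cor:rate} adds a rate, and
Theorem~\ref{thm:res} bounds the residual for Rastrigin-type functions.
Section~\ref{sec:examples} shows that the threshold and the rate are attained,
and Section~\ref{sec:discussion} compares the proofs.

\section{Analysis}\label{sec:analysis}
Throughout, $\norm{\cdot}$ is the Euclidean norm, $\norm{\cdot}_\F$ and
$\langle\cdot,\cdot\rangle_\F$ are the Frobenius norm and inner product, and
integrals extend over $\R^n$. First, the equations from which the fit is
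computed are recovered.

\begin{theorem}[Optimality conditions]\label{thm:nsc}
Let $z_1,\dots,z_k\in\R^n$ and $\sigma>0$, and define
\begin{itemize}
  \item $q_{A,b}(x):=\langle x,(A+A^T)x\rangle+b^Tx$ for $A\in\R^{n\times n}$
        and $b\in\R^n$,
  \item $Z,G\in\R^{n\times k}$ as the matrices with columns $2\sigma z_j$ and
        $\nabla f(\sigma z_j)$, respectively,
  \item $\overline z,\overline g$ as their column means, and
        $\overline Z:=\overline z\one^T$, $\overline G:=\overline g\one^T$,
        where $\one:=(1,\dots,1)^T\in\R^k$.
\end{itemize}
The pair $(A,b)$ minimizes
$\sum_{j=1}^k\norm{\nabla q_{A,b}(\sigma z_j)-\nabla f(\sigma z_j)}^2$ if and
only if, with $H:=A+A^T$,
\[
\begin{cases}
  H(Z-\overline Z)Z^T+Z(Z-\overline Z)^TH
     =(G-\overline G)Z^T+Z(G-\overline G)^T\\
  b=\overline g-H\overline z\,.
\end{cases}
\]
\end{theorem}

\begin{remark}
Algorithm~1 of \cite{mueller} prints $\nabla q_{A,b}(z_j)$ in the objective. The
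definition of $Z$ and Assumption~2.1 in that paper correspond to
$\nabla q_{A,b}(\sigma z_j)$, which is the reading adopted here. For the other
reading, give $Z$ the columns $2z_j$; the proof is unchanged.
\end{remark}

\begin{proof}
The objective equals $\norm{R}_\F^2$ with $R:=HZ+b\one^T-G$. As $(A,b)$ varies,
$R$ runs through an affine space whose directions are $KZ+v\one^T$, with $K$
symmetric and $v\in\R^n$. Hence $R$ has least norm exactly if
\[
  0=\langle R,KZ+v\one^T\rangle_\F
   =\langle RZ^T,K\rangle_\F+\langle R\one,v\rangle
\]
for all such $K,v$, i.e., if $R\one=0$ and $RZ^T+ZR^T=0$. The first condition
reads $b=\overline g-H\overline z$. Under it, one has
$R=H(Z-\overline Z)-(G-\overline G)$, which turns the second condition into the
stated matrix equation.
\end{proof}

The main theorem follows. Its last sentence is an addition to the statement in
\cite{mueller}.

\begin{theorem}[Consistency]\label{thm:con}
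Suppose that
\begin{itemize}
  \item $\PP$ is a probability measure on $\R^n$ with finite second moments,
  \item $f=r+g$ is continuously differentiable, $r$ is quadratic, and
        $\norm{\nabla g}\le M<\infty$ on $\R^n$,
  \item $q^*$ is a quadratic that satisfies
  \[
    \int\norm{\nabla(q^*-r)(z)-\nabla(q^*-r)(0)}^2\,\PP(\dd z)>0\,.
    \tag{CON}
  \]
\end{itemize}
Then there is $\sigma^*\in(0,\infty)$ such that $q^*$ does not minimize
$E_\sigma$ over the quadratics for any $\sigma\ge\sigma^*$. Writing
$\nabla(q^*-r)(x)=Lx+w$, one may take any $\sigma^*$ larger than
\[
  \overline\sigma:=(M+\norm{w})\,
  \frac{\int\norm{Lz}\,\PP(\dd z)}{\int\norm{Lz}^2\,\PP(\dd z)}\,.
\]
\end{theorem}

\begin{remark}
In \cite{mueller}, $\nabla f$ is also assumed to be square-integrable. This
holds automatically, since $\nabla f$ grows at most linearly. As in
\cite{mueller}, the measure $\PP$ may be uncentered, discrete, or degenerate,
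and $r$ need not be convex.
\end{remark}

\begin{proof}
Suppose that $q^*$ minimizes $E_\sigma$. For $t\in\R$, let
$q_t(x):=q^*(x)+\frac{t}{2\sigma}\langle x,Lx\rangle$. The matrix $L$ is a
Hessian and thus symmetric, so
\[
  E_\sigma(q_t)=\int\norm{(\sigma+t)Lz+w-\nabla g(\sigma z)}^2\,\PP(\dd z)\,.
\]
This is a polynomial in $t$, with finite coefficients because $\PP$ has second
moments and $\nabla g$ is bounded. It is minimal at $t=0$. Therefore
\begin{align*}
  \sigma\int\norm{Lz}^2\,\PP(\dd z)
  &=\int\langle\nabla g(\sigma z)-w,\,Lz\rangle\,\PP(\dd z)
    \why{the coefficient of $t$ vanishes}\\
  &\le(M+\norm{w})\int\norm{Lz}\,\PP(\dd z)\,.
    \why{by $\norm{\nabla g-w}\le M+\norm{w}$}
\end{align*}
The integral on the left is positive by (CON), so $\sigma\le\overline\sigma$.
\end{proof}

Theorem~\ref{thm:con} excludes one fixed candidate at a time, while the optimal
fit moves with $\sigma$. Centering the perturbation removes $w$ from the
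argument and controls all optimal fits at once.

\begin{corollary}[Hessian error]\label{cor:rate}
Let $\PP$ and $f$ be as in Theorem~\ref{thm:con}, and let $C$ be the covariance
matrix of $\PP$. For every $\sigma>0$ and every quadratic $q$ that minimizes
$E_\sigma$, one has
\[
  \norm{(\nabla^2q-\nabla^2r)\,C^{1/2}}_\F\le M/\sigma\,.
\]
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}[label=\roman*.]
  \item If the least eigenvalue $\lambda$ of $C$ is positive, it follows that
        $\norm{\nabla^2q-\nabla^2r}_\F\le M/(\sigma\sqrt\lambda)$.
  \item For $\PP=\frac1k\sum_{j=1}^k\delta_{z_j}$, the objective of
        Theorem~\ref{thm:nsc} is $kE_\sigma(q_{A,b})$, and $\lambda>0$ exactly
        if the $z_j$ affinely span $\R^n$. Thus $k=n+1$ gradients suffice for
        this rate.
\end{enumerate}
\end{remark}

\begin{proof}
Write $\nabla(q-r)(x)=Lx+w$, let $\mu$ be the mean of $\PP$, and set
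$u(z):=L(z-\mu)$. Adding
$\frac{t}{2\sigma}\langle x-\sigma\mu,L(x-\sigma\mu)\rangle$ to $q(x)$ adds
$t\,u(z)$ to $\nabla q(\sigma z)$. As before, the resulting objective value is a
polynomial in $t$ that is minimal at $t=0$. Therefore
\begin{align*}
  \sigma\int\norm{u}^2\,\dd\PP
  &=\int\langle\nabla g(\sigma z)-w-\sigma L\mu,\,u(z)\rangle\,\PP(\dd z)
    \why{the coefficient of $t$ vanishes}\\
  &=\int\langle\nabla g(\sigma z),\,u(z)\rangle\,\PP(\dd z)
    \why{$u$ has mean zero}\\
  &\le M\Big(\int\norm{u}^2\,\dd\PP\Big)^{1/2}\,.
    \why{Cauchy--Schwarz inequality}
\end{align*}
The claim follows from
$\int\norm{u}^2\,\dd\PP=\operatorname{tr}(LCL)=\norm{LC^{1/2}}_\F^2$.
\end{proof}

The last result concerns the residual of the correct model $r$ when the
disturbance is a sum of cosines.

\begin{theorem}[Residual bound]\label{thm:res}
Let $f=r+g$, where
\begin{itemize}
  \item $r$ is quadratic, and
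  \item $g(x)=\sum_{j=1}^ma_j\cos(\langle s_j,x\rangle+\psi_j)$ with
        $a,\psi\in\R^m$ and $S=(s_1,\dots,s_m)\in\R^{n\times m}$.
\end{itemize}
Then every probability measure $\QQ$ on $\R^n$ satisfies
\begin{equation}\label{eq:any}
  \int\norm{\nabla r-\nabla f}^2\,\dd\QQ\le\norm{a}^2\norm{S}_\F^2\,.
\end{equation}
If $\QQ=\mathcal N(0,\sigma^2\Sigma)$ with $\Sigma$ symmetric positive definite,
and $\norm{s_j\pm s_\ell}_\Sigma\ge\varepsilon\ge0$ for all $j\ne\ell$, where
$\norm{s}_\Sigma^2:=s^T\Sigma s$, then with
$\rho:=\exp(-\sigma^2\varepsilon^2/2)$ one also has
\begin{equation}\label{eq:gauss}
  \int\norm{\nabla r-\nabla f}^2\,\dd\QQ
  \le\big(1+(m-1)\rho\big)\sum_{j=1}^ma_j^2\norm{s_j}^2\,.
\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=\roman*.]
  \item The bound stated in \cite[Theorem~2.3]{mueller} is
        $2\norm{a}^2\norm{S}_\F^2(1+(m-1)\rho)$, for convex $r$, Gaussian
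        sampling, and $\varepsilon>0$. It follows from \eqref{eq:any} alone,
        which needs none of these three hypotheses.
  \item The proof in \cite{mueller} passes through a finer estimate, namely
        \eqref{eq:gauss} with an additional factor $2$. Inequality
        \eqref{eq:gauss} is included so that this information is kept. Its proof
        is M\"uller's computation in real form.
\end{enumerate}
\end{remark}

\begin{proof}
Let $\theta_j(x):=\langle s_j,x\rangle+\psi_j$ and $c_j:=\abs{a_j}\norm{s_j}$,
so that $\nabla r-\nabla f=\sum_ja_j\sin(\theta_j)\,s_j$.

\smallskip
\noindent\emph{i.~Arbitrary sampling.} By the triangle and Cauchy--Schwarz
inequalities, $\norm{\nabla r-\nabla f}\le\sum_jc_j\le\norm{a}\norm{S}_\F$ at
every point. This proves \eqref{eq:any}.

\smallskip
\noindent\emph{ii.~Gaussian sampling.} The Gaussian characteristic function
gives
\[
  \int\cos(\langle s,x\rangle+\varphi)\,\QQ(\dd x)
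  =\cos(\varphi)\exp(-\sigma^2\norm{s}_\Sigma^2/2)
  \qquad\text{for all } s\in\R^n,\ \varphi\in\R\,.
\]
As $2\sin\theta_j\sin\theta_\ell
=\cos(\theta_j-\theta_\ell)-\cos(\theta_j+\theta_\ell)$, one has
$\abs{\int\sin\theta_j\sin\theta_\ell\,\dd\QQ}\le\rho$ for $j\ne\ell$. Expanding
the square therefore bounds the residual by
$\sum_jc_j^2+\rho\sum_{j\ne\ell}c_jc_\ell$, and $2c_jc_\ell\le c_j^2+c_\ell^2$
yields \eqref{eq:gauss}.
\end{proof}

\section{Examples}\label{sec:examples}
In both examples, $n=1$, $r=0$, and $M>0$.

\subsection{Attaining the threshold and the rate}
Let $g(x)=-M\cos x$, let $\PP$ be uniform on $\{-\pi/2,\pi/2\}$, and let
$q^*(x)=Mx^2/\pi$. Then $L=2M/\pi$, $w=0$, and $\overline\sigma=1$. The
derivatives of $q^*$ and $f$ agree at $\pm\pi/2$, so $E_1(q^*)=0$ and $q^*$ is
optimal at $\sigma=\overline\sigma$. Hence the requirement
$\sigma^*>\overline\sigma$ cannot be relaxed in general. Moreover, $C=\pi^2/4$,
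so Corollary~\ref{cor:rate} holds with equality at $\sigma=1$.

\subsection{Dependence on the linear term}
Let $g(x)=Mx$, $\PP=\delta_1$, and $q^*(x)=Lx^2/2+wx$ with $L>0\ge w$. Then
$E_\sigma(q^*)=(\sigma L+w-M)^2$ vanishes at
$\sigma=(M+\abs{w})/L=\overline\sigma$. Hence the term $\norm{w}$ cannot be
dropped from the threshold in the generality of Theorem~\ref{thm:con}.

\section{Discussion and Future Work}\label{sec:discussion}
The consistency theorem of \cite{mueller} reduces to the fact that a polynomial
in one variable has derivative zero at its minimum, followed by one pointwise
inequality.

The gain is not only one of presentation. The original comparison with $r$ can
itself be shortened by Minkowski's inequality: with
$c^2:=\int\norm{Lz}^2\,\PP(\dd z)$, an optimal $q^*$ satisfies
\[
  \sigma c-\norm{w}-M\le E_\sigma(q^*)^{1/2}\le E_\sigma(r)^{1/2}\le M\,.
\]
Even in this form, the comparison estimates the disturbance twice and arrives at
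the threshold $(2M+\norm{w})/c$. The normal equation estimates it once and gives
the sharp value $\overline\sigma\le(M+\norm{w})/c$.

As in \cite[Theorem~2.2]{mueller}, consistency refers to the Hessian. The linear
term of $r$ cannot be identified under these hypotheses, because a linear
function can be moved from $r$ into $g$. Natural next steps are
\begin{itemize}
  \item finite-sample bounds for the linear term, and hence for the search
        direction, when the gradient of the disturbance averages out;
  \item rules for choosing $\sigma$ that use the bound of
        Corollary~\ref{cor:rate} with an estimate of $M$.
\end{itemize}

\begin{thebibliography}{PKSD25}

\bibitem[BCS26]{berahas}
A.~S. Berahas, L.~Cao, and K.~Scheinberg.
\emph{Stochastic and Noisy Oracles in Smooth Continuous Optimization}.
arXiv:2610.41086, 2026.

\bibitem[C\'ea64]{cea}
J.~C\'ea.
Approximation variationnelle des probl\`emes aux limites.
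\emph{Annales de l'Institut Fourier} 14 (1964), 345--444.

\bibitem[Dud19]{duda}
J.~Duda.
\emph{Improving SGD convergence by online linear regression of gradients in
multiple statistically relevant directions}.
arXiv:1901.11457, 2019.

\bibitem[FH23]{ferrandi}
G.~Ferrandi and M.~E. Hochstenbach.
\emph{Limited memory gradient methods for unconstrained optimization}.
arXiv:2308.15145, 2023.

\bibitem[Hig88]{higham}
N.~J. Higham.
The symmetric Procrustes problem.
\emph{BIT} 28 (1988), 133--143.

\bibitem[M\"ul23]{mueller}
N.~M\"uller.
\emph{A Principle for Global Optimization with Gradients}.
arXiv:2308.09556, 2023.

\bibitem[PKSD25]{przybysz}
A.~Przybysz, M.~Kolek, F.~Sobota, and J.~Duda.
\emph{Comparing BFGS and OGR for Second-Order Optimization}.
arXiv:2512.06969, 2025.

\end{thebibliography}
\end{document}
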